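# Exact Error Rates for Order Determination by Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmentation estimator of Radojičić, Lietzén, Nordhausen and Virta selects the latent dimension of one mode of a tensor sample by appending $r$ rows of simulated noise, $s$ times independently. We determine how fast its error probability can tend to zero with the sample size $n$. Throughout, the model is fixed, the noise is Gaussian, the core is sub-Gaussian and the mode is compressible.

Suppose that the noise variance is known, or is estimated by a non-degenerate pooled quantile or tail mean. For fixed $r$ and $s$, the error probability is asymptotic to an explicit constant times $n^{-rs/4}$. When a signal is present, the best reweighting of the criterion gives exactly the order $(\log n)^{rs/2}n^{-3rs/4}$. For $r=o(n)$ and arbitrary $s$, we find the logarithmic asymptotics. Replication saturates at $s\asymp(n/r)^{1/3}$, and no number of replicates brings the error below $\exp\{-C(r^2n)^{1/3}\}$.

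For fixed $r,s$ and an arbitrary consistent variance estimator, the procedure is consistent if and only if the variance is underestimated by $o_P(n^{-1/3})$. This gives a counterexample to the original consistency theorem in its stated generality.

## 1 Introduction

### 1.1 Tensors and augmentation

Compressing a sample of tensors requires choosing a dimension for each mode. Predictor augmentation, introduced for vectors by Luo and Li [2], makes this choice by adding artificial noise variables. Signal eigenvectors put little weight on the added variables, whereas noise eigenvectors mix with them. The weights are averaged over several augmentations and combined with a normalized scree plot.

Radojičić, Lietzén, Nordhausen and Virta extended the method to matrices [3] and tensors [1]. The main theorem of [1] states that the error probability tends to zero under Gaussian noise. It gives no rate, and so it cannot distinguish between values of the tuning parameters. We ask how far this conclusion can be strengthened. References to [1] are to its arXiv version of July 2022.

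### 1.2 Error probabilities in order determination

Error probabilities of information criteria based on covariance eigenvalues have been studied in, e.g., [5, 6]. In several nested families, it is known that a consistent order estimator cannot have an exponentially small probability of overestimation [7, 8].

For augmentation, [1, 2] study consistency in fixed dimension. Radojičić and Virta [4] treat vector data with known noise variance when the dimension and $r$ are both proportional to $n$. They identify regions of inconsistency and propose a corrected criterion. To our knowledge, no rate or lower bound for the error probability has been given in the regime where augmentation is consistent.

### 1.3 Relation to previous work

We work in a fixed model with Gaussian noise and a sub-Gaussian core, and consider a compressible mode. In (i)–(iii), the noise variance is known or is estimated as in Assumption 2.

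- (i) For fixed $r,s$, we find the error probability up to a factor $1+o(1)$. It is of order $n^{-rs/4}$ (Theorem 1).
- (ii) If the latent dimension is positive, reweighting the two parts of the criterion can triple this exponent, and can do no more (Theorem 2).
- (iii) For $r=o(n)$ and arbitrary $s$, we find the logarithm of the error probability up to a factor $1+o(1)$ (Theorem 3). This gives the limit of what replication can achieve and an optimal allocation of a simulation budget.
- (iv) For fixed $r,s$, we characterize the consistent variance estimators for which the procedure is consistent (Theorem 4). Theorem 3 of [1] allows all of them and is false in that generality. Under our assumptions, it does hold for the estimators recommended there.

The beta limit in Theorem 2(ii) of [1] can also fail when the variance is estimated; see Example 4. Our proofs do not use these two theorems.

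### 1.4 Organization of the manuscript

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 gives examples and Section 6 concludes. Appendix A collects notation and standard facts. The proofs are in Appendix B.

## 2 Model

Let $\mathcal X^1,\dots,\mathcal X^n\in\mathbb R^{p_1\times\cdots\times p_m}$, with all $p_l\ge2$, be independent copies of
$$\mathcal X=\mathcal M+\mathcal Z\times_{l=1}^m\mathbf U_l+\mathcal E .$$
The matrices $\mathbf U_l\in\mathbb R^{p_l\times d_l}$ have orthonormal columns. The core $\mathcal Z$ is centered, and $\mathbb E(\mathcal Z_l\mathcal Z_l')$ is positive definite for each flattening $\mathcal Z_l$. Vector data ($m=1$) and pure noise (all $d_l=0$) are allowed. Put $\rho_l=\prod_{j\ne l}p_j$.

We estimate $d_k$ for one fixed mode $k$.

**Assumption 1.** The model does not depend on $n$, and $d_k<p_k$. The noise is independent of the core and has i.i.d. $\mathcal N(0,\delta^2)$ entries, $\delta>0$. Moreover, $\mathbb E\exp(c\|\mathcal Z\|_F^2)<\infty$ for some $c>0$.

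We drop the index $k$ and write
$$p=p_k,\quad d=d_k,\quad q=p-d,\quad \rho=\rho_k,\quad N=n\rho,\quad \sigma^2=\rho\delta^2,\quad a=\frac{\sigma^2}{1+\mathbb E\|\mathcal Z\|_F^2}.$$

## 3 Augmentation estimator

### 3.1 Sample-level estimation

Let $\hat{\mathbf M}_l=n^{-1}\sum_i(\mathcal X^i_l-\bar{\mathcal X}_l)(\mathcal X^i_l-\bar{\mathcal X}_l)'$, and let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\hat{\mathbf M}_k$. Let $\hat\sigma^2>0$ be an estimator of $\sigma^2$ computed from the sample.

Append to each flattening $\mathcal X_k^i$ a block of $r$ rows with independent $\mathcal N(0,\hat\sigma^2/\rho)$ entries. This is the scaling of the population construction in [1]; the factor $1/\rho$ is omitted from the sample formulas there.

Consider the $i$th unit eigenvector of the centered scatter matrix of the augmented sample, with eigenvalues in decreasing order. Let $F_i$ be the squared norm of its last $r$ coordinates, and let $\hat f(i)$ be the average of $F_i$ over $s$ independent augmentations. With $\hat\lambda_i=(\ell_i-\hat\sigma^2)^+$ and $\hat\lambda_{p+1}=0$, set
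$$\hat\Phi(j)=\frac{\hat\lambda_{j+1}}{1+\sum_{i\le j+1}\hat\lambda_i},\qquad \hat g(j)=\hat\Phi(j)+\sum_{i=1}^j\hat f(i),\qquad j=0,\dots,p .$$
The estimator $\hat d$ of [1] is the minimizer of $\hat g$. In case of ties we take the smallest one.

### 3.2 Estimation of the noise variance

Following [1], pool the eigenvalues of the matrices $(p_l/p)\hat{\mathbf M}_l$, $l=1,\dots,m$, and order them as $S_{(1)}\le S_{(2)}\le\cdots$. The first $Q=\sum_l(p_l-d_l)$ of them converge to $\sigma^2$.

**Assumption 2.** Either $\hat\sigma^2=\sigma^2$, or $\hat\sigma^2=\sum_{i\le Q}\nu_iS_{(i)}$ for fixed weights $\nu_i\ge0$ with $\sum_i\nu_i=1$ and $\nu_Q<1$.

The minimum, and the quantiles and lower tail means formed from these $Q$ values, are weighted sums of this kind. Only the degenerate choice $S_{(Q)}$ is excluded. If no other mode is compressible, that choice equals $\ell_{d+1}$ with high probability and so already encodes the true order.

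The errors of $\hat d$ are governed by the vector $\mathbf y$ with coordinates
$$y_i=\sqrt N\,(\ell_{d+i}/\hat\sigma^2-1),\qquad i=1,\dots,q .$$
For any vector in $\mathbb R^q$, we set its coordinate $q+1$ equal to zero.

To describe $\mathbf y$, let the columns of $\mathbf U_{l\perp}$ complete those of $\mathbf U_l$ to an orthonormal basis. For a symmetric matrix $\mathbf T$ of size $p_1\cdots p_m$, define
$$\mathbf L_l(\mathbf T)=\rho_l^{-1}\mathbf U_{l\perp}'\operatorname{tr}_{-l}(\mathbf T)\mathbf U_{l\perp},$$
where $\operatorname{tr}_{-l}$ is the partial trace (Appendix A). Pool the $Q$ eigenvalues of these matrices in increasing order, and let $\zeta(\mathbf T)$ be their sum with weights $\nu_i$. If the variance is known, put $\zeta=0$.

Let $\eta(\mathbf T)\in\mathbb R^q$ list the eigenvalues of $\mathbf L_k(\mathbf T)-\zeta(\mathbf T)\mathbf I$ in decreasing order, and define
$$I(\mathbf z)=\inf\{\|\mathbf T\|_F^2/(4\rho):\eta(\mathbf T)=\mathbf z\}.$$
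The map $\eta$ is Lipschitz and positively homogeneous. Hence $I(t\mathbf z)=t^2I(\mathbf z)$ for $t>0$, and $I(\mathbf z)\ge c\|\mathbf z\|^2$.

By a GOE matrix we mean a symmetric random matrix with density proportional to $\exp(-\|\cdot\|_F^2/4)$.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) $\mathbf y\rightsquigarrow\mathbf Y:=\sqrt\rho\,\eta(\mathbf T)$, where $\mathbf T$ is GOE. The coordinates of $\mathbf Y$ are almost surely distinct.*

*(ii) If $\alpha_n\to\infty$ and $\alpha_n=o(n)$, then $\mathbf y/\sqrt{\alpha_n}$ satisfies the large deviation principle with speed $\alpha_n$ and good rate function $I$.*

*(iii) There is $\mathbf T_0$ with $\eta_1(\mathbf T_0)>0\ge\eta_2(\mathbf T_0)$.*

## 4 Asymptotic properties of the error probability

### 4.1 Fixed tuning parameters

Let $\mathbf W$ be an $r\times r$ GOE matrix and let $\mathbf g_2,\dots,\mathbf g_q\sim\mathcal N_r(\mathbf 0,\mathbf I)$, all independent. For $z_1>\dots>z_q$, put
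$$\boldsymbol\Omega(\mathbf z)=z_1\mathbf I-\mathbf W-\sum_{i=2}^q\frac{\mathbf g_i\mathbf g_i'}{z_1-z_i},\qquad D(\mathbf z)=\mathbb E\big[\det\boldsymbol\Omega(\mathbf z)\,1\{\boldsymbol\Omega(\mathbf z)\succ0\}\big].$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $r,s$. Then*
$$\mathbb P(\hat d\ne d)\sim\mathbb P(\hat d=d+1)\sim\kappa N^{-rs/4},$$
*where*
$$\kappa=\frac{(as/2)^{rs/2}}{\Gamma(1+rs/2)}\,\mathbb E\big[(Y_1^+-Y_2^+)^{rs/2}D(\mathbf Y)^s\big]\in(0,\infty).$$

The mechanism is as follows. Accepting one noise component lowers $\hat\Phi$ by an amount of order $N^{-1/2}$. This outweighs the increase in the eigenvector part when all $rs$ augmented coordinates of that component are of order $N^{-1/4}$. Such errors occur on typical data sets and are caused by the simulation. A stronger signal improves only the constant.

One may try to reduce the error by giving the scree plot less weight. For $w>0$, let $\hat d^{\,w}$ be the smallest minimizer of
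$$\hat g^w(j)=w\hat\Phi(j)+\sum_{i=1}^j\hat f(i).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $d\ge1$, and fix $r,s$. Then*
$$\inf_{w>0}\mathbb P(\hat d^{\,w}\ne d)\asymp(\log N)^{rs/2}N^{-3rs/4}.$$
*This order is attained by $w=C\log N/N$ for a sufficiently large constant $C$, depending on the model.*

Thus even a weight chosen with knowledge of the model leaves a polynomial error.

### 4.2 Growing tuning parameters

Let $\varphi(u)=u-1-\log u$. For $z_1\ge\dots\ge z_q$, define
$$R(\mathbf z)=\inf\Big\{\frac12\sum_{i=1}^j\varphi(u_i):\ 1\le j\le q,\ \ z_j>z_{j+1}^+,\ \ u_i>0,\ \ \sum_{i=1}^j\frac{u_i}{z_i^2}\le a(z_1-z_{j+1}^+)\Big\},$$
with $\inf\emptyset=\infty$. For $0<\tau\le\infty$, put
$$\Psi(\tau)=\inf_{\mathbf z}\{I(\mathbf z)+\tau R(\mathbf z)\},\qquad\text{where }\infty\cdot0=0 .$$
Here $I$ is the cost of an atypical sample, and $R$ is the cost of atypical augmentations.

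**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $r=r_n=o(n)$, put $\omega=(N/r)^{1/3}$, and suppose that $s=s_n$ satisfies $s/\omega\to\tau\in[0,\infty]$.*

*(i) If $\tau=0$, then*
$$-\log\mathbb P(\hat d\ne d)\sim\frac{rs}4\log\frac N{rs^3}.$$

*(ii) If $\tau>0$, then $0<\Psi(\tau)\le\Psi(\infty)<\infty$ and*
$$-\log\mathbb P(\hat d\ne d)\sim\Psi(\tau)\,(r^2N)^{1/3}.$$

Every sequence $s_n$ is covered by passing to subsequences.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) For $r=o(n)$ and every choice of $s_n$,*
$$\mathbb P(\hat d\ne d)\ge\exp\big[-\{\Psi(\infty)+o(1)\}(r^2N)^{1/3}\big],$$
*with equality if $s/\omega\to\infty$.*

*(ii) Let $B_n=o(n)$ be positive integers. For all choices with $rs\le B_n$,*
$$-\log\mathbb P(\hat d\ne d)\le\{1+o(1)\}\frac{B_n}4\log\frac N{B_n},$$
*with equality for $r=B_n$ and $s=1$.*

Averaging removes the randomness of the augmentation, but it also exposes a second source of error. A noise eigenvalue at relative distance $t\gg\sqrt{r/N}$ above the other noise eigenvalues and $\hat\sigma^2$ has augmented weight about $r/(Nt^2)$. Accepting it lowers the scree plot by about $at$. The averaged criterion therefore acts as a threshold at $t\asymp(r/N)^{1/3}$.

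### 4.3 Arbitrary estimators of the noise variance

The same threshold determines how accurate $\hat\sigma^2$ must be. Let $G_j$ be the distribution function of $\chi^2_j$.

**Theorem 4.** *Let Assumption 1 hold, fix $r,s$, and let $\hat\sigma^2$ be any consistent estimator of $\sigma^2$. Put $\xi_n=N^{1/3}(\sigma^2/\hat\sigma^2-1)^+$. Then $\mathbb P(\hat d\in\{d,p\})\to1$ and*
$$\mathbb P(\hat d=p)=\mathbb E\,G_{qrs}(as\xi_n^3)+o(1).$$
*In particular, $\hat d$ is consistent if and only if $(\sigma^2-\hat\sigma^2)^+=o_P(n^{-1/3})$.*

Remark 2 of [1] observes that slight overestimation of the variance is harmless. Theorem 4 shows that even a vanishing underestimation can make the procedure return no compression at all.

## 5 Examples

**Example 1 (known variance).** Given $\mathbf L_k(\mathbf T)=\mathbf L$, the norm of $\mathbf T$ is minimized by placing $\mathbf U_{k\perp}\mathbf L\mathbf U_{k\perp}'$ in mode $k$ and identities in the other modes. Hence $I(\mathbf z)=\|\mathbf z\|^2/4$ for ordered $\mathbf z$.

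The constraint defining $R$ implies $u_1\le az_1^3$. Therefore, for $z_1>0$,
$$R(\mathbf z)\ge\tfrac12\varphi(\min\{1,az_1^3\}),\tag{1}$$
with equality at $(z_1,0,\dots,0)$. It follows that
$$\Psi(\tau)=\min_{0<u\le1}\Big\{\frac14\Big(\frac ua\Big)^{2/3}+\frac\tau2\varphi(u)\Big\},\qquad\Psi(\infty)=\frac1{4a^{2/3}} .$$

**Example 2 (pooling with a long mode).** Use the pooled minimum, and suppose that another mode $l$ is compressible. Let $\mathbf T$ be $-\mathbf u\mathbf u'$ in mode $l$ and the identity elsewhere, where $\mathbf u$ is a column of $\mathbf U_{l\perp}$. Then $\eta(\mathbf T)=(1-1/p_l)\mathbf 1$ and $\|\mathbf T\|_F^2/\rho=p/p_l$. Since $R(t\mathbf 1)=0$ for $t^3=q/a$,
$$\Psi(\infty)\le\frac{p\,p_l\,q^{2/3}}{(p_l-1)^2}\cdot\frac1{4a^{2/3}} .$$
The exponent for a short mode can thus be an arbitrarily small fraction of its value under known variance.

**Example 3 (inconsistency).** The estimator $(1-n^{-1/4})S_{(1)}$ is consistent for $\sigma^2$, but Theorem 4 gives $\mathbb P(\hat d=p)\to1$.

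Alternatively, compute a pooled estimator from only the first $n_0\to\infty$ observations. By the proof of Lemma 1, $\sqrt{n_0}(\hat\sigma^2/\sigma^2-1)\rightsquigarrow\zeta(\mathbf T)$. This limit is negative with positive probability, since $\zeta(-\mathbf I)=-1$. Hence $\hat d$ is consistent exactly when $n_0/n^{2/3}\to\infty$.

**Example 4 (the beta limit).** Let $q=r=1$, let all other modes have full rank, and use $\hat\sigma^2=S_{(1)}$, as Lemma 2(ii) of [1] permits. Then $y_1=0$ with probability tending to one. The representation (6) below gives
$$F_{d+1}\rightsquigarrow\frac12\Big(1+\frac W{\sqrt{W^2+4h^2}}\Big),$$
where $W\sim\mathcal N(0,2)$ and $h\sim\mathcal N(0,1)$ are independent. The law $\mathrm{Beta}(1/2,1/2)$ arises instead from $W\sim\mathcal N(0,4)$, which gives a strictly larger variance. The reason is that the error in $\hat\sigma^2$ has the same order as the gaps between the noise eigenvalues.

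## 6 Discussion

It is useful to compare these rates with what any method can achieve under Assumption 1. With $\hat\sigma^2$ as in Assumption 2, count the eigenvalues above $(1+t_n)\hat\sigma^2$, where $t_n\to0$. By (2) and Weyl's inequality, this rule errs with probability at most $Ce^{-cnt_n^2}$. Every subexponential rate is therefore available without augmentation.

No estimator that is consistent in all such models does better, by the change-of-measure argument of [7, 8]. Indeed, add an independent Gaussian slice of variance $\varepsilon$ to the core, or a rank-one core if $d=0$. The order becomes $d+1$, at a Kullback–Leibler cost of $O(n\varepsilon)$. Consistency in the new model and the data-processing inequality give $-\log\mathbb P(\text{error})\le Cn\varepsilon$ in the original model for large $n$. Here $\varepsilon$ is arbitrary.

By Corollary 1, augmentation reaches each attainable rate for a suitable $r=o(n)$. With $r$ fixed, it stops at $\exp(-Cn^{1/3})$, however many replicates are used.

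The results concern a fixed signal. In finite samples, a large $r$ can hide weak components, as the simulations in [1] show. We have not treated growing dimensions, non-Gaussian noise or $r$ proportional to $n$. For growing tuning parameters, we have determined only the logarithm of the error probability.

## Appendix A: Notation and standard facts

The partial trace $\operatorname{tr}_{-l}$ is the linear map sending $\mathbf A_1\otimes\dots\otimes\mathbf A_m$ to $\mathbf A_l\prod_{j\ne l}\operatorname{tr}\mathbf A_j$. It sends $\operatorname{vec}(\mathcal A)\operatorname{vec}(\mathcal A)'$ to $\mathcal A_l\mathcal A_l'$. An unmarked matrix norm is the operator norm.

We write $\mathbb P_*,\mathbb E_*$ for probability and expectation given the sample. Positive constants $c,C$ depend only on the model and the weights $\nu_i$, and also on $r,s$ when these are fixed. We use three standard facts.

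**(F1)** The singular values of an $r\times j$ standard Gaussian matrix, $r\le j$, lie within $\sqrt r+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ [9].

**(F2)** Suppose that the spectra of the two diagonal blocks of a symmetric matrix are at distance $\gamma>0$. Deleting the off-diagonal block $\mathbf B$ moves each ordered eigenvalue by at most $\|\mathbf B\|^2/\gamma$ [10].

**(F3)** Let $\mathbf x_i$ be centered i.i.d. vectors with invertible covariance $\boldsymbol\Sigma$ and finite exponential moments near zero. If $\alpha_n\to\infty$ and $\alpha_n=o(n)$, then $(n\alpha_n)^{-1/2}\sum_{i\le n}\mathbf x_i$ satisfies the large deviation principle with speed $\alpha_n$ and rate $\mathbf x'\boldsymbol\Sigma^{-1}\mathbf x/2$ [11, Theorem 3.7.1].

## Appendix B: Proofs of technical results

### B.1 The sample

Let $\mathbf M_l$ be the population version of $\hat{\mathbf M}_l$, and put $\Delta=\max_l\|\hat{\mathbf M}_l-\mathbf M_l\|$. Bernstein's inequality gives
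$$\mathbb P(\Delta>t)\le Ce^{-cNt^2},\qquad0<t\le1.\tag{2}$$
Put $x_i=\sqrt N(\ell_i/\hat\sigma^2-1)$ and $b_i=\sqrt{\ell_i}/\hat\sigma$, so that $y_i=x_{d+i}$.

Let $\mathcal G=\{\Delta\le\varepsilon_0,\ |\hat\sigma^2-\sigma^2|\le\varepsilon_0\}$, for a small constant $\varepsilon_0$. On $\mathcal G$, Weyl's inequality gives
$$\tfrac12\le b_i\le C,\qquad c\sqrt N\le x_d\le x_1\le C\sqrt N,\qquad|y_i|\le x_d/4,\qquad\min_{j<d}\hat\Phi(j)-\hat\Phi(d)\ge c.\tag{3}$$
Statements about signal coordinates are omitted when $d=0$. We also have
$$\hat\Phi(d+j)=a_jy_{j+1}^+/\sqrt N,\qquad j=0,\dots,q,\tag{4}$$
where $a_j=\hat\sigma^2/(1+\sum_{i\le d+j+1}\hat\lambda_i)$. The $a_j$ are non-increasing in $j$ and lie in $[c,C]$ on $\mathcal G$. They tend to $a$ when $\Delta\to0$ and $\hat\sigma^2\to\sigma^2$.

Under Assumption 2, $|\hat\sigma^2-\sigma^2|\le C\Delta$. Hence $|y_1|\le C\sqrt N\Delta$ on $\mathcal G$, and (2) gives
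$$\mathbb P(\mathcal G^c)\le Ce^{-cN},\qquad\{\mathbb E(|y_1|^t1_{\mathcal G})\}^{1/t}\le C\sqrt t\quad(t\ge1/2).\tag{5}$$

*Proof of Lemma 1.* Let $\mathbf I+\mathbf T_n$ be the sample covariance of the vectors $\operatorname{vec}(\mathcal E^i)/\delta$. Then
$$\mathbf U_{l\perp}'(p_l/p)\hat{\mathbf M}_l\mathbf U_{l\perp}=\sigma^2\{\mathbf I+\mathbf L_l(\mathbf T_n)\}.$$
In particular, $\|\mathbf L_l(\mathbf T_n)\|\le C\Delta$. By (F2), on $\mathcal G$,
$$\hat\sigma^2/\sigma^2=1+\zeta(\mathbf T_n)+O(\Delta^2),\qquad\mathbf y/\sqrt N=\eta(\mathbf T_n)+O(\Delta^2).$$
Part (i) follows because $\sqrt n\,\mathbf T_n\rightsquigarrow\mathbf T$, and $\sqrt\rho\,\mathbf L_k(\mathbf T)$ is itself GOE.

For (ii), the matrix $n\mathbf T_n+\mathbf I$ is distributed as a sum of $n-1$ independent copies of $\mathbf g\mathbf g'-\mathbf I$, with $\mathbf g$ standard Gaussian. By (F3), $\sqrt{N/\alpha_n}\,\mathbf T_n$ satisfies the large deviation principle with rate $\|\cdot\|_F^2/(4\rho)$. By (2), the remainder $\sqrt{N/\alpha_n}\,\Delta^2$ exceeds a fixed $\varepsilon$ with probability at most $C\exp(-c\varepsilon\sqrt{N\alpha_n})$. This probability and $\mathbb P(\mathcal G^c)$ are superexponentially small at speed $\alpha_n$. The contraction principle proves (ii).

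For (iii), let $\mathbf T_0$ be $\mathbf u\mathbf u'$ in mode $k$ and the identity elsewhere, with $\mathbf u$ a column of $\mathbf U_{k\perp}$. Then $\mathbf L_k(\mathbf T_0)$ has eigenvalues $1,0,\dots,0$, and $\mathbf L_l(\mathbf T_0)=\mathbf I/p$ for $l\ne k$. The largest pooled eigenvalue is simple and equals $1$. Assumption 2 therefore gives $0\le\zeta(\mathbf T_0)<1$. ∎

### B.2 One augmentation

In this subsection, $r=o(N)$, $n$ is large and the sample lies in $\mathcal G$. Assumption 2 is not needed.

Condition on the sample and pass to the eigenbasis of $\hat{\mathbf M}_k$. Subtract $\hat\sigma^2\mathbf I$ from the augmented scatter matrix and multiply by $\sqrt N/\hat\sigma^2$. These operations do not change the $F_i$, and they give
$$\mathbf H=\begin{pmatrix}\operatorname{diag}(x_1,\dots,x_p)&\mathbf B'\\\mathbf B&\mathbf A\end{pmatrix},\quad\mathbf B=(b_1\mathbf h_1,\dots,b_p\mathbf h_p),\quad\mathbf A=\frac{\sum_i\mathbf h_i\mathbf h_i'+\mathbf V-N\mathbf I}{\sqrt N}.\tag{6}$$
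Here $\mathbf h_i$ is the standardized simulated matrix applied to the $i$th right singular vector of the centered data matrix. Thus the $\mathbf h_i$ are i.i.d. $\mathcal N_r(\mathbf 0,\mathbf I)$. The matrix $\mathbf V$ is an independent standard Wishart matrix with $N-\rho-p$ degrees of freedom.

Write $\mathbf H=\mathbf H_0+\boldsymbol\Xi$, where $\mathbf H_0=\operatorname{diag}(x_1,\dots,x_p,\mathbf 0_r)$. Put $K=(\sum_i\|\mathbf h_i\|^2)^{1/2}+\|\mathbf A\|$. Then $\|\boldsymbol\Xi\|\le CK$, and (F1) gives
$$\mathbb P_*(K>t)\le Ce^{-ct^2},\qquad C\sqrt r\le t\le\sqrt N.\tag{7}$$

The first auxiliary lemma is the usual first-order expansion of a spectral projection.

**Lemma 2.** *Let $1\le J\le p$ and $\gamma=x_J-x_{J+1}^+>0$, where $x_{p+1}=0$. Then*
$$\Big|\Big(\sum_{i\le J}F_i\Big)^{1/2}-\Big(\sum_{i\le J}\frac{b_i^2\|\mathbf h_i\|^2}{x_i^2}\Big)^{1/2}\Big|\le\frac{CK^2}{\gamma^2}.$$

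*Proof.* If $\|\boldsymbol\Xi\|>\gamma/4$, both square roots are at most $C(1+K/\gamma)\le CK^2/\gamma^2$.

Otherwise, let $\boldsymbol\Pi$ and $\boldsymbol\Pi_0$ project onto the first $J$ eigenvectors of $\mathbf H$ and $\mathbf H_0$. Integrate the resolvent expansion along the vertical line through $(x_J+x_{J+1}^+)/2$. This gives $\boldsymbol\Pi=\boldsymbol\Pi_0+\boldsymbol\Pi_1+\mathbf R$, where
$$\|\mathbf R\|\le C\|\boldsymbol\Xi\|^2\int_{\mathbb R}(\gamma^2/4+t^2)^{-3/2}dt\le CK^2/\gamma^2 .$$
The only nonzero entries of $\boldsymbol\Pi_1$ are $\Xi_{ji}/\{x_i-(\mathbf H_0)_{jj}\}$ for $i\le J<j$, and their transposes.

Now take the last $r$ rows of each term. For $\boldsymbol\Pi$, they have squared Frobenius norm $\sum_{i\le J}F_i$. For $\boldsymbol\Pi_0$, they vanish. For $\boldsymbol\Pi_1$, the nonzero columns are $b_i\mathbf h_i/x_i$, $i\le J$. The last $r$ rows of $\mathbf R$ therefore have rank at most $2p$, so their Frobenius norm is at most $CK^2/\gamma^2$. ∎

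Taking $J=d$, and using (3) and $F_i\le1$, we obtain
$$\sum_{i\le d}F_i\le C\min(K^2,N)/N.\tag{8}$$

For a weight $w$, define the events
$$U=\{\hat g^w(j)\le\hat g^w(d)\text{ for some }j<d\},\qquad O_j=\{\hat g^w(d+j)<\hat g^w(d)\},\qquad O=\bigcup_{j=1}^qO_j .$$
Then $\{\hat d^{\,w}\ne d\}=U\cup O$. Unless a weight is mentioned, $w=1$.

**Lemma 3.** $\mathbb P_*(U)\le\exp(Cr-cNw)$.

*Proof.* By (3), $U$ implies $\sum_{i\le d}\hat f(i)\ge cw$. For a small constant $c'$, Jensen's inequality, (7) and (8) give
$$\mathbb E_*\exp\Big\{c'N\sum_{i\le d}\hat f(i)\Big\}\le\mathbb E_*\exp\Big\{c'N\sum_{i\le d}F_i\Big\}\le e^{Cr}.$$
Apply Markov's inequality. ∎

The next bound requires no separation between the noise eigenvalues.

**Lemma 4.** *There is a random variable $K_0\ge0$, independent of $\mathbf h_{d+1}$, with $(\mathbb E_*K_0^{2r})^{1/(2r)}\le C\sqrt r$ and the following property. If $K\le c_0\sqrt N$, for a small constant $c_0$, and $F_{d+1}\le1/4$, then*
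$$\|\mathbf h_{d+1}\|^2\le32(y_1^++K_0)^2F_{d+1}.\tag{9}$$
*Moreover, for all $\varepsilon>0$ and all $s$,*
$$\mathbb P_*\{\hat f(d+1)\le\varepsilon\}\le\big[C\varepsilon\{1+(y_1^+)^2/r\}\big]^{rs/2}+e^{-cN}.\tag{10}$$

*Proof.* Let $\mu$ be the $(d+1)$th eigenvalue of $\mathbf H$. Split its unit eigenvector as $(\mathbf u_0,\mathbf u,\mathbf v)$, in blocks of sizes $d,q,r$. Write $F=F_{d+1}=\|\mathbf v\|^2$.

For small $c_0$, we have $\|\boldsymbol\Xi\|\le x_d/4$, and hence $\mu\le x_d/2$. The first $d$ eigenvector equations then give $\|\mathbf u_0\|\le\|\mathbf v\|$. Thus $\|\mathbf u\|^2\ge1-2F\ge1/2$.

The matrix $\mathbf H-\mu\mathbf I$ has at most $d$ positive eigenvalues, and its leading $d\times d$ block is positive definite. The Schur complement of that block is therefore negative semidefinite. Equivalently,
$$\begin{pmatrix}\mu\mathbf I-\operatorname{diag}(\mathbf y)&-\mathbf B_0'\\-\mathbf B_0&\mathbf S\end{pmatrix}\succeq0,\qquad\mathbf S=\mu\mathbf I-\mathbf A+\sum_{i\le d}\frac{b_i^2\mathbf h_i\mathbf h_i'}{x_i-\mu},$$
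where $\mathbf B_0$ consists of the last $q$ columns of $\mathbf B$. Positivity gives
$$b_{d+1}^2\|\mathbf h_{d+1}\|^2\le(\mu-y_1)\|\mathbf S\|.\tag{11}$$
The vector $(\mathbf u,\mathbf v)$ lies in the kernel of the displayed block matrix, so
$$(\mu-y_1)/2\le\mathbf u'\{\mu\mathbf I-\operatorname{diag}(\mathbf y)\}\mathbf u=\mathbf v'\mathbf S\mathbf v\le\|\mathbf S\|F.\tag{12}$$

Put $K_0=(\|\mathbf V-N\mathbf I\|+C\sum_{i\le d}\|\mathbf h_i\|^2)/\sqrt N$. Its moment bound follows from (F1). Since $\mathbf S\succeq0$, its definition and (12) give
$$\|\mathbf S\|\le\mu+K_0\le y_1+\|\mathbf S\|/2+K_0 .$$
Thus $\|\mathbf S\|\le2(y_1^++K_0)$. Combining this with (11), (12) and $b_{d+1}\ge1/2$ proves (9).

For $\theta>0$, use (9) and integrate first over $\mathbf h_{d+1}$. This gives
$$\mathbb E_*e^{-\theta F}\le\mathbb E_*\Big\{\frac{16(y_1^++K_0)^2}\theta\Big\}^{r/2}+e^{-\theta/4}+Ce^{-cN}\le\Big[\frac{C\{r+(y_1^+)^2\}}\theta\Big]^{r/2}+Ce^{-cN},$$
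where we used $e^{-\theta/4}\le(2r/\theta)^{r/2}$. With $\theta=r/\varepsilon$, Chernoff's bound shows that the probability in (10) is at most $(e^r\mathbb E_*e^{-\theta F})^s$. Finally, use $(x+y)^s\le(2x)^s+(2y)^s$ and $r=o(N)$. ∎

The event $O$ implies $\hat f(d+1)<w\hat\Phi(d)$. Hence (4) and (10) give
$$\mathbb P_*(O)\le\big[CwN^{-1/2}y_1^+\{1+(y_1^+)^2/r\}\big]^{rs/2}+e^{-cN}.\tag{13}$$

### B.3 Fixed tuning parameters

**Lemma 5.** *Let Assumptions 1 and 2 hold and fix $r,s$. Let $1/N\le w_n\le1$, and put $\varepsilon=w_n/\sqrt N$. Then $0<\kappa<\infty$, $\mathbb P(O_1)\sim\kappa\varepsilon^{rs/2}$, and $\mathbb P(O_j)=o(\varepsilon^{rs/2})$ for $j\ge2$.*

*Proof.* By (5), we may restrict to $\mathcal G$. By (5) and (13), the variables $\varepsilon^{-rs/2}\mathbb P_*(O_j)1_{\mathcal G}$ are uniformly integrable. In view of Lemma 1(i), it suffices to find their limits along samples with $\Delta\to0$ and $\mathbf y\to\mathbf z$, where $z_1>\dots>z_q$. If $z_1\le0$, the limits vanish by (13). Assume from now on that $z_1>0$.

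*One replicate.* We claim that, for $t>0$,
$$\varepsilon^{-r/2}\mathbb P_*(F_{d+1}\le\varepsilon t)\to D(\mathbf z)\frac{(t/2)^{r/2}}{\Gamma(1+r/2)},\qquad\varepsilon^{-r/2}\mathbb P_*(F_{d+1}\le\varepsilon t,\ F_{d+2}\le\varepsilon t)\to0.\tag{14}$$

By (7), we may discard $\{K>c_0\sqrt N\}$. Substituting $\mathbf h_{d+1}=\sqrt\varepsilon\,\mathbf g$ turns the first expression into
$$(2\pi)^{-r/2}\,\mathbb E_*\int_{\mathbb R^r}e^{-\varepsilon\|\mathbf g\|^2/2}\,1\{F_{d+1}\le\varepsilon t,\ K\le c_0\sqrt N\}\,d\mathbf g .$$
By (9), the integrand vanishes unless $\|\mathbf g\|\le C\sqrt t(y_1^++K_0)$. The integrals are therefore bounded in $L^2$.

Choose a coupling in which the other $\mathbf h_i$ do not depend on $n$ and $(\mathbf V-N\mathbf I)/\sqrt N\to\mathbf W$ almost surely. Identify $\mathbf h_{d+i}$ with $\mathbf g_i$ for $i\ge2$. Since $K_0$ is almost surely bounded along the sequence, it remains to find the limit of the integrand for fixed $\mathbf g$.

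The last $q+r$ eigenvalues of $\mathbf H$ stay bounded, so the signal coordinates of their eigenvectors tend to zero. Along subsequences, these eigenvectors converge to an ordered orthonormal eigenbasis of $(z_1)\oplus\mathbf H^\circ$, where
$$\mathbf H^\circ=\begin{pmatrix}\operatorname{diag}(z_2,\dots,z_q)&\mathbf G'\\\mathbf G&\mathbf W\end{pmatrix},\qquad\mathbf G=(\mathbf g_2,\dots,\mathbf g_q).$$
Almost surely, every eigenvector of $\mathbf H^\circ$ has a nonzero augmented part. Otherwise, as the $z_i$ are distinct, some $\mathbf g_i$ would vanish.

Also, $\boldsymbol\Omega(\mathbf z)$ is almost surely invertible. It is a Schur complement of $z_1\mathbf I-\mathbf H^\circ$. Thus $z_1$ is not an eigenvalue of $\mathbf H^\circ$, and $z_1>\lambda_{\max}(\mathbf H^\circ)$ exactly when $\boldsymbol\Omega(\mathbf z)\succ0$.

If $z_1<\lambda_{\max}(\mathbf H^\circ)$, then $\liminf F_{d+1}>0$, and the integrand is eventually zero.

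If $\boldsymbol\Omega(\mathbf z)\succ0$, then $\liminf F_{d+2}>0$. In this case the $(d+1)$th eigenvalue $\mu$ tends to $z_1$, and coordinate $d+1$ of its eigenvector, say $u_1$, satisfies $|u_1|\to1$. Eliminating the other data coordinates from the eigenvector equations gives
$$\Big(\mu\mathbf I-\mathbf A-\sum_{i\ne d+1}\frac{b_i^2\mathbf h_i\mathbf h_i'}{\mu-x_i}\Big)\mathbf v=b_{d+1}u_1\sqrt\varepsilon\,\mathbf g .$$
The matrix on the left tends to $\boldsymbol\Omega(\mathbf z)$, so $F_{d+1}/\varepsilon\to\|\boldsymbol\Omega(\mathbf z)^{-1}\mathbf g\|^2$. The ellipsoid on which this limit is at most $t$ has volume $\det\boldsymbol\Omega(\mathbf z)(\pi t)^{r/2}/\Gamma(1+r/2)$. This proves the first limit in (14). The second follows because, in either case, $F_{d+1}$ or $F_{d+2}$ stays away from zero.

*All replicates.* By (14), the measures $\varepsilon^{-r/2}\mathbb P_*(F_{d+1}/\varepsilon\in\cdot)$ converge on bounded intervals of $[0,\infty)$ to the measure with density $D(\mathbf z)2^{-r/2}t^{r/2-1}/\Gamma(r/2)$. The $s$-fold convolution of this limit gives $[0,t]$ the mass
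$$D(\mathbf z)^s\frac{(t/2)^{rs/2}}{\Gamma(1+rs/2)} .$$
By (4), $O_1$ says that the sum of the $s$ copies of $F_{d+1}/\varepsilon$ is less than $sa(z_1-z_2^+)+o(1)$. Substituting this threshold and averaging over $\mathbf z=\mathbf Y$ gives $\kappa$.

For $j\ge2$, $O_j$ forces $F_{d+1}$ and $F_{d+2}$ to be $O(\varepsilon)$ in every replicate. It is negligible by the second limit in (14).

Uniform integrability shows that $\kappa<\infty$. Since GOE matrices have full support, $D>0$, and $\mathbb P(Y_1>0)>0$ by Lemma 1(iii). Hence $\kappa>0$. ∎

*Proof of Theorem 1.* Lemma 3 and (5) give $\mathbb P(U)\le Ce^{-cN}$. Outside $U\cup O_2\cup\dots\cup O_q$, the events $\{\hat d\ne d\}$, $\{\hat d=d+1\}$ and $O_1$ coincide. Apply Lemma 5 with $w_n=1$. ∎

*Proof of Theorem 2.* For $w=C\log N/N$ with $C$ large, Lemmas 3 and 5 give the upper bound.

For the lower bound, put $w_0=c_1\log N/N$, with $c_1$ chosen below. Since $\hat\Phi(d)\ge\hat\Phi(d+1)$, the event $O_1$ increases with $w$. Lemma 5 at $w_0$ therefore gives the lower bound for all $w\ge w_0$.

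Let $w<w_0$. As $\hat\Phi(0)\le1$, an error occurs whenever $\sum_{i\le d}\hat f(i)>w_0$. In the first replicate, require that
$$C_2c_1\log N\le\|\mathbf h_1\|^2\le2C_2c_1\log N,$$
and that the other $\mathbf h_i$ and $(\mathbf V-N\mathbf I)/\sqrt N$ be bounded by a large constant. This event has probability at least $cN^{-C_2c_1}$.

On its intersection with $\mathcal G$, Lemma 2 gives
$$\Big(\sum_{i\le d}F_i\Big)^{1/2}\ge c\|\mathbf h_1\|/\sqrt N-O(\log N/N).$$
For a large $C_2$, independent of $c_1$, this exceeds $(sw_0)^{1/2}$ and forces an error. With $c_1=1/(2C_2)$, the error probability is at least $cN^{-1/2}$, which exceeds the claimed order. ∎

### B.4 Growing tuning parameters

*Proof of Theorem 3(i).* Taking expectations in (13), and using (5) and Lemma 3, gives
$$\mathbb P(\hat d\ne d)\le\big[CN^{-1/2}\{(rs)^{1/2}+(rs)^{3/2}/r\}\big]^{rs/2}+Ce^{-cN}\le(Crs^3/N)^{rs/4}+Ce^{-cN}.$$
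Here $N/(rs^3)=(\omega/s)^3\to\infty$. The last term is negligible because $rs\log(\omega/s)\le r\omega=o(N)$. This proves the upper bound on the error probability.

For the lower bound, choose $t_n\to\infty$ with $t_n=o\{\log(\omega/s)\}$, and put $\alpha_n=t_nrs=o(N)$. Let $\gamma=y_1-y_2^+$. By Lemma 1(ii)–(iii), the event $\mathcal G\cap\{\gamma>\sqrt{\alpha_n}\}$ has probability at least $e^{-C\alpha_n}$. Fix a sample in it.

In each replicate, require that
$$\|\mathbf h_{d+1}\|^2\le r(s/\omega)^{3/2},\qquad K\le C\sqrt r .$$
We have $\mathbb P(\chi^2_r\le ru)\ge(cu)^{r/2}$ for $u\le1$. Given the first requirement, the second has probability at least $1/2$, by (F1). All $s$ replicates therefore satisfy both with probability at least $\{c(s/\omega)^{3/2}\}^{rs/2}$.

For such a replicate and large $n$, $\|\boldsymbol\Xi\|\le\gamma/2$. By Weyl's inequality and (3), every eigenvalue of $\mathbf H$ except the $(d+1)$th is at distance at least $\gamma/2$ from $y_1$. The coordinate vector $\mathbf e_{d+1}$ satisfies $\|(\mathbf H-y_1\mathbf I)\mathbf e_{d+1}\|=b_{d+1}\|\mathbf h_{d+1}\|$. Expanding it in the eigenbasis, as in the residual bound of [12], gives
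$$F_{d+1}\le\frac{C\|\mathbf h_{d+1}\|^2}{\gamma^2}\le Ct_n^{-3/2}\frac\gamma{\sqrt N}.$$
By (4), $\hat\Phi(d)-\hat\Phi(d+1)\ge c\gamma/\sqrt N$, so $O_1$ occurs. Consequently,
$$-\log\mathbb P(\hat d\ne d)\le\tfrac34rs\log(\omega/s)+Ct_nrs,$$
and the last term is of smaller order. ∎

*Proof of Theorem 3(ii).* Inequality (1) holds for any variance estimator, and $R(\mathbf z)=\infty$ if $z_1\le0$. Together with $I(\mathbf z)\ge c\|\mathbf z\|^2$, this gives $\Psi(\tau)>0$. A large multiple of $\eta(\mathbf T_0)$ has $R=0$ and $I<\infty$, so $\Psi(\infty)<\infty$.

Put $\alpha_n=r\omega=N/\omega^2$ and $\mathbf z_n=\mathbf y/\sqrt{\alpha_n}$. By (2) and Lemma 3, the events $U$ and $\{\Delta>\omega^{-1/2}\}$ are superexponentially unlikely at speed $\alpha_n$, and we discard them. In Steps 1 and 2, fix a sequence of samples with $\Delta\le\omega^{-1/2}$ and $\mathbf z_n\to\mathbf z$. By (4),
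$$\omega\hat\Phi(d+j)\to az_{j+1}^+.\tag{15}$$

*Step 1: an index followed by a gap.* Suppose that $z_j>z_{j+1}^+$. Put
$$X=\omega\sum_{i\le j}F_{d+i},\qquad X_0=\sum_{i\le j}\frac{\|\mathbf h_{d+i}\|^2}{rz_i^2},\qquad m_j=\sum_{i\le j}z_i^{-2},$$
and let $\bar X$ be the average of $X$ over the replicates.

Apply Lemma 2 with $J=d+j$, for which $\gamma\ge c\sqrt{r\omega}$, and use (8) for the signal terms. Uniformly on $\{K\le\omega^{1/8}\sqrt r\}$, this gives
$$X=\{1+o(1)\}X_0+O(\omega^{-1/8}).$$
By (7), the complementary event has probability at most $C\exp(-c\omega^{1/4}r)$. Since $0\le X\le q\omega$, it follows that $\limsup\mathbb E_*X\le m_j$. It also follows that, for each $\theta\ge0$,
$$\frac1{rs}\log\mathbb E_*e^{-\theta rs\bar X}=\frac1r\log\mathbb E_*e^{-\theta rX}\to\Lambda(\theta):=-\frac12\sum_{i\le j}\log\Big(1+\frac{2\theta}{z_i^2}\Big).$$
Note that $rs\to\infty$. For $t>0$, we deduce that
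$$\frac1{rs}\log\mathbb P_*(\bar X<t)\to-R_j(t),\qquad R_j(t):=\sup_{\theta\ge0}\{-\theta t-\Lambda(\theta)\}.\tag{16}$$

The upper bound in (16) is Chernoff's inequality. For the lower bound, use the tilting argument of the Gärtner–Ellis theorem [11]. Given $0<t'<\min(t,m_j)$, choose $\theta>0$ with $-\Lambda'(\theta)=t'$. Under the law tilted by $e^{-\theta rs\bar X}$, differentiability of $\Lambda$ gives $\bar X\to t'$ in probability. Undoing the tilt gives the lower bound $-R_j(t')$. Now let $t'\uparrow\min(t,m_j)$.

The function $R_j$ is continuous on $(0,\infty)$ and vanishes exactly on $[m_j,\infty)$. Since
$$\inf_{u>0}\{\varphi(u)/2+\theta u/z^2\}=\tfrac12\log(1+2\theta/z^2),$$
convex duality gives
$$R_j(t)=\inf\Big\{\frac12\sum_{i\le j}\varphi(u_i):\sum_{i\le j}u_i/z_i^2\le t\Big\}.$$
Thus $R(\mathbf z)$ is the minimum of $R_j\{a(z_1-z_{j+1}^+)\}$ over the indices $j$ followed by a gap.

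*Step 2: all indices.* By (15), $O_j$ has the form
$$\omega\sum_{i\le j}\hat f(d+i)<a(z_1^+-z_{j+1}^+)+o(1).$$
If $z_1^+>z_{j+1}^+$, let $j'\le j$ be the largest index with $z_{j'}^+>z_{j+1}^+$. Then $j'$ is followed by a gap, and $O_j$ implies the same inequality with $j'$ in place of $j$.

If $z_1^+=z_{j+1}^+$, then $O_j$ forces $\hat f(d+1)=o(1/\omega)$. By (10), its conditional probability is at most $\{o(1)\}^{rs/2}+e^{-cN}$, which is superexponentially small at speed $\alpha_n$.

Since $rs/\alpha_n\to\tau$, (16) now gives
$$\limsup\alpha_n^{-1}\log\mathbb P_*(O)\le-\tau R(\mathbf z).\tag{17}$$
For $\tau<\infty$, (16) also gives the matching lower bound. For $\tau=\infty$, suppose that $m_j<a(z_1-z_{j+1}^+)$ for some $j$ followed by a gap. Then $\limsup\mathbb E_*\bar X\le m_j$ and Markov's inequality give $\liminf\mathbb P_*(O)>0$.

*Step 3: averaging over the sample.* The preceding bounds hold along every sequence or subsequence of samples with $\mathbf z_n\to\mathbf z$. They therefore hold uniformly for $\mathbf z_n$ in a small neighborhood of $\mathbf z$, with an arbitrarily small loss in the exponent. An infinite exponent is replaced by an arbitrarily large one.

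Cover a large closed ball by finitely many such neighborhoods, small enough that Lemma 1(ii) bounds their probabilities by the value of $I$ at their centers, with a similar loss. The outside of the ball is negligible because $I(\mathbf z)\ge c\|\mathbf z\|^2$. With (17), this yields
$$\limsup\alpha_n^{-1}\log\mathbb P(O)\le-\Psi(\tau).$$

For $\tau<\infty$, restricting to a neighborhood of any one $\mathbf z$ gives the lower bound $-I(\mathbf z)-\tau R(\mathbf z)$. For $\tau=\infty$, take $\mathbf z$ with $R(\mathbf z)=0$. The point $(1+\varepsilon)\mathbf z$ satisfies the strict inequality at the end of Step 2, which gives the lower bound $-(1+\varepsilon)^2I(\mathbf z)$. Let $\varepsilon\downarrow0$ and optimize over $\mathbf z$. Finally, $\alpha_n=(r^2N)^{1/3}$. ∎

*Proof of Corollary 1.* Pass to a subsequence on which $s/\omega\to\tau$. Part (i) follows from $\Psi(\tau)\le\Psi(\infty)$ when $\tau>0$, and from $(s/\omega)\log(\omega/s)\to0$ when $\tau=0$.

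For (ii) with $\tau=0$, use $rs^3\ge rs$ and the fact that $x\log(N/x)$ increases on $(0,N/e)$. With $\tau>0$, the exponent is $O(r\omega)=O(B_n)$, which is of smaller order than the claimed bound. The equality statements follow directly from Theorem 3. ∎

### B.5 Arbitrary estimators of the noise variance

*Proof of Theorem 4.* We have $\mathbb P(\mathcal G)\to1$, so $\mathbb P(U)\to0$ by Lemma 3. By tightness and a subsequence argument, it suffices to consider samples with
$$\Delta=O(N^{-1/2}),\qquad\hat\sigma^2\to\sigma^2,\qquad\xi_n\to\xi\in[0,\infty].$$
Along them we show that $\mathbb P_*(\hat d\in\{d,p\})\to1$ and $\mathbb P_*(\hat d=p)\to G_{qrs}(as\xi^3)$. Note that
$$y_i=\sqrt N(\sigma^2/\hat\sigma^2-1)+O(1).$$

If $\xi=0$, then $y_1^+=o(N^{1/6})$, and (13) gives $\mathbb P_*(O)\to0$.

Let $\xi>0$, and put $\bar y=N^{1/6}\xi_n$. Then $\bar y\to\infty$, $\bar y=o(\sqrt N)$ and $y_i/\bar y\to1$. Lemma 2 with $J=p$, together with (8) and (4), gives
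$$\bar y^2\hat g(p)\rightsquigarrow\chi^2_{qrs}/s,\qquad\bar y^2\sum_{i\le d}\hat f(i)\to_P0,\qquad\bar y^2\hat\Phi(d+j)=\{a+o(1)\}\xi_n^3\quad(0\le j<q).$$
If $\xi=\infty$, the minimizer is therefore $p$ with probability tending to one.

If $\xi<\infty$ and $0<j<q$, then $O_j$ forces $\hat f(d+1)=o(\bar y^{-2})$. This has vanishing probability by (10). Only $d$ and $p$ remain, and
$$\mathbb P_*\{\hat g(p)<\hat g(d)\}\to\mathbb P(\chi^2_{qrs}<as\xi^3).$$

Finally, $G_{qrs}$ is continuous, increasing and positive on $(0,\infty)$, with $G_{qrs}(0)=0$. Hence $\mathbb E\,G_{qrs}(as\xi_n^3)\to0$ if and only if $\xi_n\to_P0$. ∎
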